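\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ppn}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\bbR}{\mathbb R}
\newcommand{\bbC}{\mathbb C}
\newcommand{\bbN}{\mathbb N}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cG}{\mathcal G}
\newcommand{\fP}{\mathfrak P}
\newcommand{\fe}{\mathfrak e}
\newcommand{\sT}{\mathsf T}
\newcommand{\Airy}{\mathsf{Airy}}
\newcommand{\sph}{\mathsf{sph}}
\newcommand{\de}{\mathsf d}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

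\title[The critical SK overlap determines the Airy process]{The overlap distribution of the critical Sherrington--Kirkpatrick model determines the Airy point process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 82B44; secondary 60B20, 60G55, 82B27.}

\begin{document}

\begin{abstract}
Du and Huang showed that in the critical Ising and spherical Sherrington--Kirkpatrick models, the quenched law of $N^{1/3}R_{1,2}$ converges to a random probability measure built from the reflected $\Airy_1$ point process. We ask how much of the point process this measure retains, and prove that almost surely it retains all of it. The first point appears in the tail of the measure. The gaps to the other points are the frequencies of an almost periodic function, which we extract from the Abel transform of its density. The same holds for the limiting measures attached to the critical window, where the temperature parameter is also recovered.

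It follows that in both models, with GOE disorder and $\beta=1$, any fixed rescaled edge eigenvalue and any fixed quenched multi-overlap moment can be estimated to prescribed accuracy and confidence from a number of two-replica overlaps that does not grow with $N$.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction and main results}\label{s:intro}

Let $W$ be an $N\times N$ GOE matrix, with variance $2/N$ on the diagonal and $1/N$ off it, and let $\lambda_1\ge\dots\ge\lambda_N$ be its eigenvalues. The Sherrington--Kirkpatrick (SK) model \cite{SK} at inverse temperature $\beta$ is the probability measure on $\{\pm1\}^N$ with weights proportional to $\exp(\frac\beta2(Wx,x))$. The spherical SK model \cite{KTJ} applies the same weights to the uniform measure on $\sqrt N\,\mathbb S^{N-1}$. We write $\la\cdot\ra$ and $\la\cdot\ra^\sph$ for averages over independent replicas $x^1,x^2,\dots$ from these measures at $\beta=1$, conditional on $W$. The overlaps are $R_{i,j}=(x^i,x^j)/N$.

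The rescaled eigenvalues $\chi_{N,k}=N^{2/3}(2-\lambda_k)$ converge in finite-dimensional distributions to the reflected $\Airy_1$ point process $\chi=(\chi_1<\chi_2<\cdots)$. Du and Huang \cite[Theorem 1.1]{DH} proved that in both models the quenched law of $N^{1/3}R_{1,2}$ converges in distribution to a random measure $\fP_{0,\chi}$ on $\bbR$. They also introduced a family $(\fP_{b,\chi})_{b\in\bbR}$, which corresponds to the critical window $\beta=1+bN^{-1/3}$ \cite[\S1.4]{DH}.

In this paper we study the inverse problem: \emph{does the overlap distribution determine the spectrum that produced it?} The limiting overlap is a sum of contributions from infinitely many eigenvectors, and only the law of the sum is observed. Away from criticality the limit can forget the disorder entirely. For instance, it is a deterministic Gaussian for fixed $\beta<1$ \cite{GT}. Our main result is that at criticality no information about $\chi$ is lost.

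\begin{thm}\label{t:main}
Let $\fP_{b,\chi}$ be as in Definitions~\ref{d:pin} and \ref{d:a} below. There is a Borel set $\cG\subset\bbR^\bbN$, containing the reflected $\Airy_1$ point process almost surely, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Let $b,b'\in\bbR$ and $\chi,\chi'\in\cG$. If $\fP_{b,\chi}$ and $\fP_{b',\chi'}$ have the same restriction to some nonempty open interval, then $b=b'$ and $\chi=\chi'$.
\item There is a Borel map $\mathcal R:\mathcal P(\bbR)\to\bbR\times\bbR^\bbN$ such that $\mathcal R(\fP_{b,\chi})=(b,\chi)$ for all $b\in\bbR$ and $\chi\in\cG$.
\end{enumerate}
\end{thm}

\noindent The reconstruction is explicit. Part (a) of the next theorem gives $b$ and $\chi_1$, and part (b) then gives every gap $\chi_k-\chi_1$.

\begin{thm}\label{t:explicit}
Let $b\in\bbR$ and $\chi\in\cG$. Then $\fP_{b,\chi}$ has a density $\varrho$, and both $\varrho$ and its Abel transform
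\[
G(s)=\int_\bbR\varrho\big(\sqrt{s^2+u^2}\big)\,\de u
\]
extend to entire functions. Moreover, the following hold.
\begin{enumerate}[label=(\alph*)]
\item\label{i:tail} As $x\to+\infty$, with an implicit constant depending on $b$ and $\chi$,
\[
\log\fP_{b,\chi}\big(\{q:|q|>x\}\big)=-\frac{(x-b)^3}{6}-\frac{\chi_1x}{2}+O(\log^2x)\,.
\]
\item\label{i:tones} Let $\Lambda(w)=G'(b+w)/G(b+w)+w^2/2$. For all sufficiently large integers $\sigma$ (depending on $b,\chi$) and all $\omega>0$, the limit
\[
\alpha(\omega)=-\frac2\omega\lim_{n\to\infty}\frac1{2^n}\int_{2^n}^{2^{n+1}}\Lambda(\sigma+iy)\,e^{\omega(\sigma+iy)/2}\,\de y
\]
exists and does not depend on $\sigma$. It vanishes outside a discrete set, and for large $\Re w$,
\[
\exp\Big(\sum_{\omega>0}\alpha(\omega)e^{-\omega w/2}\Big)=1+\sum_{k\ge2}c_k\,e^{-(\chi_k-\chi_1)w/2}\,.
\]
Here both series converge absolutely and every $c_k$ is nonzero.
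\end{enumerate}
\end{thm}

\noindent The following corollary returns to finite $N$. An observer sees neither $W$ nor any spin, only the overlaps of finitely many disjoint pairs of replicas.

\begin{cor}\label{c:finite}
Consider the Ising SK model with GOE disorder at $\beta=1$. Let $Y_N$ be one of
\[
N^{2/3}(2-\lambda_k)\,,\qquad\Big\la\prod_{1\le i<j\le n}\big(N^{1/3}R_{i,j}\big)^{n_{ij}}\Big\ra\,,
\]
where $k,n\ge1$ and $n_{ij}\ge0$ are fixed integers. For every $\eps>0$ there are an integer $M$ and a bounded continuous function $F:\bbR^M\to\bbR$, both independent of $N$, such that
\[
\limsup_{N\to\infty}\bbP\Big(\big|F\big(N^{1/3}R_{1,2},N^{1/3}R_{3,4},\dots,N^{1/3}R_{2M-1,2M}\big)-Y_N\big|\ge\eps\Big)\le\eps\,.
\]
The probability is over $W$ and the replicas. The same holds in the spherical model.
\end{cor}

\noindent Thus at criticality the two-replica law of a sample asymptotically fixes the joint overlap moments of any number of replicas in that sample. We now recall the limiting objects from \cite{DH}. Put $t_k=(3\pi k/2)^{2/3}$.

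\begin{dfn}\label{d:pin}
A decreasing positive sequence $a=(a_k)_{k\ge1}$ is \emph{admissible} if $a_kt_k\to1$. For independent standard Gaussians $g_k$, let $p_a$ and $p_{a,>n}$ be the continuous densities of
\[
T=\sum_{k\ge1}a_k(g_k^2-1)\,,\qquad T_{>n}=\sum_{k>n}a_k(g_k^2-1)\,.
\]
These exist and are positive \cite[Lemma 2.1]{DH}. Let $\nu_a$ be the law of $g$ conditioned on $T=0$. Precisely, its first $n$ coordinates have density
\begin{equation}\label{e:pin}
p_a(0)^{-1}\,p_{a,>n}\Big(-\sum_{k\le n}a_k(g_k^2-1)\Big)
\end{equation}
with respect to the standard Gaussian measure on $\bbR^n$. For independent $g,g'\sim\nu_a$, the series $\sum_ka_kg_kg_k'$ converges in $L^2$ \cite[\S2.3]{DH}. Its law is denoted by $\fP_a$.
\end{dfn}

\begin{dfn}\label{d:a}
For $z\in\bbC\setminus\{-\chi_k:k\ge1\}$, let
\begin{equation}\label{e:m}
m(z)=\lim_{K\to\infty}\Big(\sum_{k\le K}\frac1{z+\chi_k}-\frac2\pi\sqrt{t_K}\Big)\,.
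\end{equation}
This is $\Psi(z+\chi_1;\chi)$ in the notation of \cite{DH}. Almost surely the limit exists and decreases from $+\infty$ to $-\infty$ on $(-\chi_1,\infty)$. Let $z_b>-\chi_1$ solve $m(z_b)=b$, and define
\[
a^b_k=(z_b+\chi_k)^{-1}\,,\qquad\fP_{b,\chi}=\fP_{a^b}\,.
\]
\end{dfn}

\noindent Our starting point is an exact identity for these measures.

\begin{ppn}[Proved in \S\ref{s:abel}]\label{p:abel}
For every admissible $a$, the measure $\fP_a$ has an even density $\varrho_a$ which extends to an entire function. For all $s\in\bbR$,
\begin{equation}\label{e:abel}
\int_\bbR\varrho_a\big(\sqrt{s^2+u^2}\big)\,\de u=\frac{p_a(s)\,p_a(-s)}{p_a(0)^2}\,.
\end{equation}
\end{ppn}

\subsection{Related work}

The critical overlap scale $N^{-1/3}$, together with an exponential moment bound on that scale, was established in \cite{DHfe}. The limit law is from \cite{DH}, and Pei \cite{Pei} extended it to non-Gaussian couplings. These works derive the overlap distribution from the disorder. We are not aware of earlier work on the converse direction for this law.

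The closest results concern the spherical model at fixed low temperature, where the overlap reflects particular statistics of the edge. Landon and Sosoe \cite{LS} expressed the fluctuations of $\la R_{1,2}^2\ra$ through one renormalized sum of inverse gaps. In the physics literature, the probability of an atypical overlap has been related to the first gap; see \cite{PS} and the references there. Corollary~\ref{c:finite} may also be compared with a classical fact: under the Ghirlanda--Guerra identities, the disorder-averaged two-replica law determines the averaged law of the whole overlap array \cite[Chapter 2]{Pan}. Our statement holds sample by sample, and its proof does not use ultrametricity.

Several of our tools have well-known origins. Contour integrals for the spherical partition function go back to \cite{KTJ,BL}, and their two-replica versions appear in \cite{NS,LS}. Cheng, Liu, Shao and Xu \cite[Lemma 3.4]{CLSX} bound the annealed overlap density using the partition functions at $\beta(1\pm q)$. The identity \eqref{e:abel} is an exact quenched relation of this kind. Their paper also proves cubic upper bounds on overlap tails slightly below the critical temperature, as anticipated in \cite{DHfe}. The spherical model at complex temperature is studied on the exponential scale in \cite{KN}, whereas we need relative error $o(1)$ at the edge. Finally, we use Smirnov's formula for Gaussian quadratic forms \cite{Smi}, Bohr's mean values \cite{Bohr}, and loop equations as in \cite{Joh}.

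\subsection{Proof ideas: from overlaps to partition functions}

Two replicas give a $2\times2$ Gram matrix whose law, before conditioning, is invariant under rotations of the pair. A rotation turns the off-diagonal entry, which is the overlap, into a difference of the two squared norms. Changing the squared norm of a replica amounts to changing its temperature. This leads to \eqref{e:abel}, and then to
\begin{equation}\label{e:product}
G(s)=\frac{\cZ(b+s)\,\cZ(b-s)}{\cZ(b)^2}\,.
\end{equation}
Here $\cZ$ is an entire function, defined in \eqref{e:Z}, which is the edge form of the contour integral for the spherical partition function.

The function $\cZ$ determines $\chi$. The difficulty is that we only know the product \eqref{e:product}. Such a product does not determine its factors in general, since zeros can be moved from one factor to the other.

\subsection{Proof ideas: separating the two factors}

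We evaluate \eqref{e:product} at $s=b+w$, where $w=\sigma+iy$, the real part $\sigma$ is large and fixed, and $y\to+\infty$. The two factors then see different parts of the spectrum.

The low-temperature factor $\cZ(2b+w)$ is governed by the branch points of the contour integral. After normalization it approaches a Dirichlet series with exponents $\chi_k/2$, which is almost periodic in $y$.

The high-temperature factor $\cZ(-w)$ is governed by a saddle point at $w^2$. Its logarithmic derivative is $-w^2/2-\xi(w)+o(1)$, where $\xi(w)$ measures the fluctuation of the Airy points near $y^2$. This noise does not decay, so it cannot be separated from the Dirichlet series by size. We show instead that almost surely it contains no pure tone: its mean value against $e^{i\omega y}$ is zero for all $\omega$ simultaneously. Simultaneity matters, because the frequencies we want to detect depend on $\chi$. It follows from a four-point decorrelation estimate.

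\subsection{On the scope of the results}

Theorems~\ref{t:main} and \ref{t:explicit} concern the limiting measures and hold for all $b$. Corollary~\ref{c:finite} is stated only at $\beta=1$, where the sphere-to-cube comparison of \cite{DH} is available. It is qualitative, and we give no bound on $M$. The absence of pure tones is a property of the $\Airy_1$ process, and we do not know whether $a\mapsto\fP_a$ is injective on all admissible sequences.

\subsection{Organization}

\begin{itemize}
\item In \S\ref{s:abel} we prove Proposition~\ref{p:abel}.
\item In \S\ref{s:airy} we prove the required estimates for the $\Airy_1$ process and define $\cG$.
\item In \S\ref{s:Z} we prove \eqref{e:product} and find the asymptotics of both factors. This section is deterministic.
\item In \S\ref{s:proofs} we prove Theorems~\ref{t:main} and \ref{t:explicit} and Corollary~\ref{c:finite}.
\end{itemize}
Constants $c,C>0$ may change from line to line. Complex powers use the principal branch, and $\|\cdot\|_q$ is the $L^q(\bbP)$ norm.

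\section{The Abel transform of the overlap distribution}\label{s:abel}

In this section we prove Proposition~\ref{p:abel}. Fix an admissible $a$. By the proof of \cite[Lemma 2.1]{DH}, the characteristic function of $T$ satisfies
\begin{equation}\label{e:Phi}
\Phi_a(v)=\prod_{k\ge1}e^{-iva_k}(1-2iva_k)^{-1/2}\,,\qquad|\Phi_a(v)|\le Ce^{-c|v|^{3/2}}\,,
\end{equation}
and the same bound holds for each $T_{>n}$. Let $g,g'$ be independent \emph{unconditioned} standard Gaussian sequences, and put $\gamma_k=(g_k,g_k')^\top$. Define
\[
S=\sum_{k\ge1}a_k(\gamma_k\gamma_k^\top-I)=\begin{pmatrix}T&U\\U&T'\end{pmatrix}\,.
\]

\begin{lem}\label{l:density}
The vector $(T,T',U)$ has a density $f$ which extends to an entire function and decays faster than any polynomial on $\bbR^3$. As a function of the matrix $S$, it is invariant under orthogonal conjugation.
\end{lem}

\begin{proof}
The law of $S$ is conjugation invariant because each $\gamma_k$ is rotationally invariant. If $\theta_1,\theta_2$ are the eigenvalues of
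$\Theta=\left(\begin{smallmatrix}v&\theta/2\\\theta/2&v'\end{smallmatrix}\right)$, it follows that
\[
\bbE e^{i(vT+v'T'+\theta U)}=\bbE e^{i\operatorname{Tr}(\Theta S)}=\Phi_a(\theta_1)\Phi_a(\theta_2)\,.
\]
This is $O(\exp(-c\|\Theta\|^{3/2}))$ by \eqref{e:Phi}. Fourier inversion gives an entire density $f$, which is bounded and Lipschitz on $\bbR^3$. Conjugation preserves Lebesgue measure, so $f$ is invariant.

For $x\in\bbR^3$, we have $f\ge f(x)/2$ on the ball of radius $cf(x)\le1$ around $x$. Hence
\[
f(x)^4\le C\,\bbP\big(|(T,T',U)|\ge|x|-1\big)\,.
\]
The entries of $S$ lie in the second Wiener chaos and have all moments, which gives the decay.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:abel}]
We first show that $\fP_a$ has density $f(0,0,u)/p_a(0)^2$. Let $U_n=\sum_{k\le n}a_kg_kg_k'$. Apply \eqref{e:pin} to both replicas and write each factor $p_{a,>n}$ by Fourier inversion. This gives
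\[
\bbE_{\nu_a\otimes\nu_a}e^{i\theta U_n}=\frac1{(2\pi p_a(0))^2}\iint\bbE e^{i(vT+v'T'+\theta U_n)}\,\de v\,\de v'\,,
\]
where the expectation on the right is unconditioned. That expectation is a product over $k$ of factors of modulus at most one. Since $\|\Theta\|\ge\max(|v|,|v'|)$, for $n\ge5$ the first five factors bound it by
\[
\big(1+4a_5^2\max(|v|,|v'|)^2\big)^{-5/4}\,,
\]
which is integrable on $\bbR^2$. Let $n\to\infty$ and apply Fourier inversion in $(v,v')$, using Lemma~\ref{l:density}. We obtain
\[
\int e^{i\theta u}\,\fP_a(\de u)=\frac1{p_a(0)^2}\int e^{i\theta u}f(0,0,u)\,\de u\,.
\]
Thus $\varrho_a(u)=f(0,0,u)/p_a(0)^2$, which is entire.

For $r=\pm\sqrt{s^2+u^2}$, the matrices $\left(\begin{smallmatrix}s&u\\u&-s\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&r\\r&0\end{smallmatrix}\right)$ have the same eigenvalues. So $\varrho_a$ is even and
\[
f(s,-s,u)=p_a(0)^2\,\varrho_a\big(\sqrt{s^2+u^2}\big)\,.
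\]
Since $T$ and $T'$ are independent, $\int f(t,t',u)\,\de u=p_a(t)p_a(t')$. This holds at every $(t,t')$ because both sides are continuous. Taking $(t,t')=(s,-s)$ proves \eqref{e:abel}.
\end{proof}

\section{Estimates for the Airy point process}\label{s:airy}

This section contains all the probabilistic input to Theorems~\ref{t:main} and \ref{t:explicit}.
\begin{itemize}
\item In \S\ref{ss:regular} we bound the counting function and the gaps.
\item In \S\ref{ss:stieltjes} we deduce bounds on $m$ and introduce the noise $\xi$.
\item In \S\ref{ss:loop} we derive a loop equation for $m$.
\item In \S\ref{ss:tones} we prove that $\xi$ has no pure tones.
\end{itemize}

\subsection{Counting function and gaps}\label{ss:regular}

For an increasing sequence $\chi$, write
\[
n(x)=\#\{k:\chi_k\le x\}\,,\qquad\vartheta(x)=n(x)-\frac2{3\pi}\max(x,0)^{3/2}\,.
\]

\begin{dfn}
The sequence $\chi$ is \emph{regular} if there is $C$ such that for all $x\in\bbR$ and $k\ge1$,
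\begin{equation}\label{e:regular}
|\vartheta(x)|\le C\log(2+|x|)\,,\qquad\chi_{k+1}-\chi_k\ge(k+1)^{-C}\,.
\end{equation}
\end{dfn}

The first condition implies that $\sqrt{\chi_k}-\sqrt{t_k}\to0$, that the gaps are bounded, and that $[x,x+1]$ contains $O(\sqrt{2+|x|})$ points.

\begin{lem}\label{l:regular}
The reflected $\Airy_1$ point process is almost surely regular. Moreover, for all $q\ge1$ and $x\in\bbR$,
\begin{equation}\label{e:theta-moments}
\|\vartheta(x)\|_q\le C_q\log(2+|x|)\,.
\end{equation}
\end{lem}

\begin{proof}
We use the standard comparison with the GUE. By \cite{FR}, the even-numbered points in the union of independent GOE spectra of sizes $N$ and $N+1$, with the same Gaussian weight, form a GUE spectrum of size $N$. Let $n'$ be an independent copy of $n$. At the edge, it follows that $\lfloor(n(x)+n'(x))/2\rfloor$ has the law of the reflected $\Airy_2$ counting function $n_2(x)$.

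For $x\ge0$, the variable $n_2(x)$ has mean $\frac2{3\pi}x^{3/2}+O(1)$ and variance $O(\log(2+x))$ \cite{Sos}. It is distributed as a sum of independent Bernoulli variables \cite{HKPV}. Since $e^u\le1+u+u^2$ for $|u|\le1$,
\[
\big(\bbE e^{\pm\vartheta(x)/2}\big)^2\le C\,\bbE e^{\pm(n_2(x)-\bbE n_2(x))}\le Ce^{\operatorname{Var}n_2(x)}\le C(2+x)^C\,.
\]
This gives \eqref{e:theta-moments} for $x\ge0$. For $x<0$ we have $0\le\vartheta(x)\le\vartheta(0)$. The Borel--Cantelli lemma also gives $\vartheta(t_k)=O(\log(k+1))$ almost surely. Since $\vartheta(t_k)-1\le\vartheta(x)\le\vartheta(t_{k+1})+1$ on $[t_k,t_{k+1}]$, the first condition in \eqref{e:regular} follows.

The $\Airy_1$ process is Pfaffian. The entries of its kernel are formed from $\operatorname{Ai}$, the Airy kernel, their first derivatives and integrals, and the sign function \cite{TW}. The functions $\operatorname{Ai}$ and $\operatorname{Ai}'$ grow at most polynomially on $\bbR$ and decay exponentially at $+\infty$. Hence the two-point correlation function is at most $R^{C_0}$ on $[-R,R]^2$, for some constant $C_0$ and all $R\ge2$. The expected number of pairs of points in $[-R,R]$ within distance $R^{-C_0-3}$ is therefore $O(R^{-2})$. Almost surely there is no such pair for large integers $R$. As the points are distinct and $\chi_k\sim t_k$, the second condition follows.
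\end{proof}

\subsection{The Stieltjes transform}\label{ss:stieltjes}

Let $\chi$ be regular and put $\kappa=\max(0,-\chi_1)$, so that $\vartheta$ vanishes below $-\kappa$. For $z\notin(-\infty,\kappa]$ and large $K$, integration by parts gives
\[
\sum_{k\le K}\frac1{z+\chi_k}=\frac1\pi\int_0^{\chi_K}\frac{\sqrt x}{z+x}\,\de x+\frac{\vartheta(\chi_K)}{z+\chi_K}+\int_{-\infty}^{\chi_K}\frac{\vartheta(x)}{(z+x)^2}\,\de x\,.
\]
The first term on the right is $\frac2\pi\sqrt{t_K}-\sqrt z+o(1)$. Thus the limit \eqref{e:m} exists, and
\begin{equation}\label{e:m-e}
m(z)=-\sqrt z+\fe(z)\,,\qquad\fe(z)=\int_\bbR\frac{\vartheta(x)}{(z+x)^2}\,\de x\,.
\end{equation}
The series for $m(z)-m(z')$ converges absolutely, so $m$ is meromorphic with a simple pole of residue one at each $-\chi_k$. For $\Re w>0$ with $w^2\notin(0,\kappa]$, define the \emph{noise}
\[
\xi(w)=w\,\fe(w^2)\,.
\]

For $1\le r\le|z|$ and $j\in\{2,3\}$, the substitution $u=x+\Re z$ shows that
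\begin{equation}\label{e:integral}
\int_\bbR\frac{\log(2+|x|)}{\max(r,|x+\Re z|)^j}\,\de x\le\frac{C\log(2+|z|)}{r^{j-1}}\,.
\end{equation}
Consequently, with $C$ depending on $\chi$,
\begin{equation}\label{e:e-bound}
|\fe(z)|\le\frac{C\log(2+|z|)}r\qquad\text{if }\operatorname{dist}\big(z,(-\infty,\kappa]\big)\ge r\ge1\,.
\end{equation}
In particular, Definition~\ref{d:a} makes sense for every regular $\chi$, and each $a^b$ is admissible.

Set $\sigma_0=11+2\sqrt\kappa$. For real $v$ we have $|w^2+v^2|=|w+iv|\,|w-iv|\ge|w|\Re w$. If $\Re w\ge\sigma_0-1$, the distance from $w^2$ to $(-\infty,\kappa]$ is therefore at least $|w|$. Hence
\begin{equation}\label{e:xi-bound}
|\xi(w)|\le C\log(2+|w|)\qquad\text{for }\Re w\ge\sigma_0-1\,.
\end{equation}

For the $\Airy_1$ process, \eqref{e:theta-moments} and Minkowski's inequality show that $\fe(z)$ has all moments for $z\notin\bbR$. By \eqref{e:integral}, for $|\Im z|\ge1$ we have, with deterministic constants,
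\begin{equation}\label{e:e-moments}
\|\fe(z)\|_q\le\frac{C_q\log(2+|z|)}{|\Im z|}\,,\qquad\|\fe'(z)\|_q\le\frac{C_q\log(2+|z|)}{|\Im z|^2}\,.
\end{equation}

\subsection{A loop equation}\label{ss:loop}

From now until the end of this section, $\chi$ is the reflected $\Airy_1$ process. Define
\[
m_N(z)=\sum_{k\le N}\frac1{z+\chi_{N,k}}-N^{1/3}\,.
\]
Let $z_N>-\chi_{N,1}$ be the zero of $m_N$, and set $a_{N,k}=(z_N+\chi_{N,k})^{-1}$. We pad finite vectors with zeros.

\begin{lem}\label{l:joint}
The triple $((\chi_{N,k})_k,m_N,a_N)$ converges in law to $(\chi,m,a^0)$. The three topologies are coordinatewise convergence, locally uniform convergence on $\bbC\setminus\bbR$, and convergence in $\ell^2$.
\end{lem}

\begin{proof}
Let $v_N=((\chi_{N,k}-\chi_{N,1})^{-1})_{k\ge2}$ and $\Xi_N=\sum_kv_{N,k}-N^{1/3}$. Let
\[
v=((\chi_k-\chi_1)^{-1})_{k\ge2}\,,\qquad\Xi=\lim_{K\to\infty}\Big(\sum_{2\le k\le K}v_k-\frac2\pi\sqrt{t_K}\Big)\,.
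\]
By \cite[Proposition 4.1]{DH}, $(\Xi_N,v_N)$ converges in law to $(\Xi,v)$ in $\bbR\times\ell^2$. Since $\Xi$ is a function of $v$ and $v$ is a function of $\chi$, tightness shows that this convergence is joint with that of $(\chi_{N,k})_k$. The proof of the same proposition writes $a_N$ and $a^0$ as the images of $(\Xi_N,v_N)$ and $(\Xi,v)$ under one map, which is almost surely continuous at $(\Xi,v)$.

Finally, with $\zeta=z+\chi_{N,1}$,
\[
m_N(z)=\frac1\zeta+\Xi_N-\sum_{k\ge2}\frac{\zeta v_{N,k}^2}{1+\zeta v_{N,k}}\,,
\]
and the same formula without the index $N$ gives $m$. For real $x$ we have $|1+\zeta x|\ge|\Im\zeta|/|\zeta|$. Thus, locally uniformly in $\zeta\notin\bbR$, the function $\zeta x^2/(1+\zeta x)$ has $x$-derivative $O(|x|)$ and $\zeta$-derivative $O(x^2)$. By Cauchy--Schwarz, the formula is continuous in $(\chi_{N,1},\Xi_N,v_N)$.
\end{proof}

For $z,z'\notin\bbR$, define
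\begin{equation}\label{e:K}
K(z,z')=-\sum_{k\ge1}\frac1{(z+\chi_k)(z'+\chi_k)^2}=\frac{m'(z')}{z-z'}+\frac{m(z')-m(z)}{(z-z')^2}\,.
\end{equation}
At $z=z'$ the last expression is read as $-m''(z)/2$.

\begin{lem}\label{l:loop}
For all $z_0,z_1,z_2,z_3\in\bbC\setminus\bbR$,
\[
\bbE\Big[\big(m(z_0)^2-z_0-m'(z_0)\big)\prod_{j=1}^3\fe(z_j)\Big]=2\sum_{j=1}^3\bbE\Big[K(z_0,z_j)\prod_{l\in\{1,2,3\}\setminus\{j\}}\fe(z_l)\Big]\,.
\]
\end{lem}

\begin{proof}
The unordered points $x_k=\chi_{N,k}$ have density proportional to
\[
\prod_{k<l}|x_k-x_l|\,\exp\Big(N^{1/3}\sum_kx_k-\frac{N^{-1/3}}4\sum_kx_k^2\Big)\,.
\]
Let $\mathcal D=\sum_k(z_0+x_k)^{-1}\partial_{x_k}$ and $s(z)=m_N(z)+N^{1/3}$. The divergence of this vector field is $s'(z_0)$. Applying $\mathcal D$ to the logarithm of the density gives
\[
-\tfrac12\big(s(z_0)^2+s'(z_0)\big)+N^{1/3}s(z_0)-\tfrac12N^{-1/3}\big(N-z_0s(z_0)\big)\,.
\]
For bounded smooth $F$ with bounded gradient, integration by parts therefore yields
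\begin{equation}\label{e:loop-N}
\bbE\big[\big(m_N(z_0)^2-z_0-m_N'(z_0)-N^{-1/3}z_0m_N(z_0)\big)F\big]=2\,\bbE[\mathcal DF]\,.
\end{equation}
We have $\mathcal Dm_N(z')=K_N(z_0,z')$, where $K_N$ is \eqref{e:K} with $m_N$ in place of $m$. Since $\sum_k|z+x_k|^{-2}=|\Im m_N(z)|/|\Im z|$,
\begin{equation}\label{e:ward}
|m_N'(z)|\le\frac{|m_N(z)|}{|\Im z|}\,,\qquad|K_N(z,z')|\le\frac{|m_N(z')|}{|\Im z|\,|\Im z'|}\,.
\end{equation}
The same bounds hold for $m$ and $K$.

Choose $\psi\in C_c^\infty(\bbR)$ equal to one near zero, and take
\[
F=\psi\Big(R^{-1}\sum_{j=0}^3m_N(z_j)m_N(\bar z_j)\Big)\prod_{j=1}^3\big(m_N(z_j)+\sqrt{z_j}\big)\,.
\]
The cutoff keeps each $|m_N(z_j)|$ bounded. By \eqref{e:ward}, for fixed $R$ the term with $N^{-1/3}$ in \eqref{e:loop-N} tends to zero, and every other term is a bounded continuous functional of $m_N$. Lemma~\ref{l:joint} lets us send $N\to\infty$. We then send $R\to\infty$. Dominated convergence applies by \eqref{e:ward}, because each $m(z_j)$ has all moments.
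\end{proof}

\subsection{Absence of pure tones}\label{ss:tones}

\begin{ppn}\label{p:tones}
Almost surely, for every integer $\sigma\ge1$,
\begin{equation}\label{e:no-tones}
\lim_{n\to\infty}\ \sup_{\omega\in\bbR}\ \Big|\frac1{2^n}\int_{2^n}^{2^{n+1}}\xi(\sigma+iy)\,e^{i\omega y}\,\de y\Big|=0\,.
\end{equation}
\end{ppn}

\begin{proof}
Fix $\sigma$ and let $Y\ge2$. Constants may depend on $\sigma$ and on the order $q$ of a moment. Take $y_0,\dots,y_3\in[Y,2Y]$ and $w_j=\sigma\pm iy_j$, with arbitrary signs. Write $z_j=w_j^2$ and $\xi_j=\xi(w_j)$. We claim that
\begin{equation}\label{e:four}
\big|\bbE[\xi_0\xi_1\xi_2\xi_3]\big|\le C\log^4Y\,\Big(\frac1Y+\sum_{j=1}^3\frac1{1+|y_0-y_j|^2}\Big)\,.
\end{equation}

Since $|\Im z_j|\ge2Y$ and $|z_j|\le CY^2$, \eqref{e:m-e} and \eqref{e:e-moments} give
\[
\|\xi_j\|_q\le C\log Y\,,\qquad\|m(z_j)\|_q\le CY\,,\qquad\|m'(z_j)\|_q\le C/Y\,.
\]
If some $|y_0-y_j|\le1$ with $j\ne0$, then \eqref{e:four} follows from H\"older's inequality. Otherwise, use $|z_0-z_j|\ge2Y|y_0-y_j|$ in \eqref{e:K} to get
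\[
\|w_jK(z_0,z_j)\|_q\le\frac C{Y|y_0-y_j|}+\frac C{|y_0-y_j|^2}\le\frac C{|y_0-y_j|^2}\,.
\]
By \eqref{e:m-e},
\[
m(z_0)^2-z_0-m'(z_0)=-2\xi_0+\eta\,,\qquad\eta=\frac1{2w_0}+\fe(z_0)^2-\fe'(z_0)\,,
\]
and $\|\eta\|_q\le C/Y$ by \eqref{e:e-moments}. Multiplying the identity in Lemma~\ref{l:loop} by $w_1w_2w_3$ gives
\[
2\,\bbE[\xi_0\xi_1\xi_2\xi_3]=\bbE[\eta\,\xi_1\xi_2\xi_3]-2\sum_{j=1}^3\bbE\Big[w_jK(z_0,z_j)\prod_{l\in\{1,2,3\}\setminus\{j\}}\xi_l\Big]\,.
\]
H\"older's inequality now proves \eqref{e:four}.

Let $\phi(y)=\xi(\sigma+iy)\mathbf 1\{Y\le y\le2Y\}$ and $\Gamma(h)=\int\phi(y+h)\overline{\phi(y)}\,\de y$. For every $\omega$,
\[
\Big|\int\phi(y)e^{i\omega y}\,\de y\Big|^4=\Big|\int_{-Y}^Y\Gamma(h)e^{i\omega h}\,\de h\Big|^2\le2Y\int|\Gamma(h)|^2\,\de h\,.
\]
The right side does not depend on $\omega$. Since $\overline{\xi(w)}=\xi(\bar w)$, we can bound $\bbE\int|\Gamma|^2$ by integrating \eqref{e:four} over $(y,y',h)$, with
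\[
(y_0,y_1,y_2,y_3)=(y+h,\ y,\ y'+h,\ y')\,.
\]
The differences $y_0-y_j$ are $h$, $y-y'$ and $y+h-y'$. Each term in the parentheses in \eqref{e:four} thus integrates to $O(Y^2)$, and
\[
\bbE\sup_{\omega\in\bbR}\Big|\frac1Y\int\phi(y)e^{i\omega y}\,\de y\Big|^4\le\frac{C\log^4Y}Y\,.
\]
This is summable along $Y=2^n$, which proves \eqref{e:no-tones}.
\end{proof}

By Lemma~\ref{l:regular} and Proposition~\ref{p:tones}, we may fix a Borel set $\cG$ of probability one whose elements are regular and satisfy \eqref{e:no-tones} for all integers $\sigma\ge1$. This is the set in Theorem~\ref{t:main}.

\section{Asymptotics of the edge partition function}\label{s:Z}

In this section $\chi$ is a fixed regular sequence, and constants may depend on it. We define $\cZ$ in \S\ref{ss:Z-def}. We then study it in the right half-plane in \S\ref{ss:cold} and in the left half-plane in \S\ref{ss:hot}.

\subsection{Definition and product formula}\label{ss:Z-def}

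Let $L$ be a primitive of $m$ on $\bbC\setminus(-\infty,-\chi_1]$ which is real on $(-\chi_1,\infty)$. Then $D=e^L$ extends to an entire function with simple zeros at the points $-\chi_k$. It is an analogue of the stochastic Airy function of \cite{LP}, but we use no results from there. Integrating $\Im m$ vertically gives
\begin{equation}\label{e:D-vertical}
|D(x+iy)|^2=|D(x)|^2\prod_{k\ge1}\Big(1+\frac{y^2}{(x+\chi_k)^2}\Big)\,,\qquad x\notin\{-\chi_k:k\ge1\}\,.
\end{equation}

Let $E(z)=L(z)+\frac23z^{3/2}$, so that $E'=\fe$. We have
\begin{equation}\label{e:E}
|E(z)|\le C\log^2(2+|z|)\qquad\text{if }\operatorname{dist}\big(z,(-\infty,\kappa]\big)\ge1\,.
\end{equation}
To see this for $\Im z\ge0$, put $R=2+|z|$ and integrate \eqref{e:e-bound} along the polygonal path through $\kappa+1$, $\kappa+1+iR$, $\Re z+iR$ and $z$. At a point $\zeta$ of this path we may take $r=\max(1,\Im\zeta)$. The case $\Im z<0$ follows by conjugation.

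For $\varphi\in[2\pi/5,\pi]$ we have $\cos(3\varphi/2)\le-c\sin\varphi$. Hence \eqref{e:E} shows that for each $x_0\in\bbR$,
\begin{equation}\label{e:decay}
|e^{-L(z)/2}|\le C\exp\big(-c\,|\Im z|\,|z|^{1/2}\big)\qquad\text{if }\Re z\le x_0\,,\ |\Im z|\ge1\,.
\end{equation}
Therefore
\begin{equation}\label{e:Z}
\cZ(s)=\frac1{4\pi i}\int_{x_0-i\infty}^{x_0+i\infty}e^{(sz-L(z))/2}\,\de z
\end{equation}
is entire in $s$ and independent of $x_0>-\chi_1$.

\begin{lem}\label{l:product}
The function $\cZ$ is positive on $\bbR$. For each $b\in\bbR$, the Abel transform $G$ of the density of $\fP_{b,\chi}$ satisfies \eqref{e:product}.
\end{lem}

\begin{proof}
Let $a=a^b$ and substitute $z=z_b-2iv$ in \eqref{e:Phi}. The logarithmic derivative of the product with respect to $z$ is
\[
\frac12\sum_k\Big(a_k-\frac1{z+\chi_k}\Big)=\frac{b-m(z)}2\,.
\]
Thus $\Phi_a(v)=\exp(\frac12[b(z-z_b)-L(z)+L(z_b)])$. Fourier inversion gives
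\[
p_a(s)=e^{(L(z_b)-(b+s)z_b)/2}\,\cZ(b+s)\,.
\]
Positivity of $\cZ$ follows from that of $p_a$. Inserting this formula in \eqref{e:abel} gives \eqref{e:product}.
\end{proof}

\subsection{The low-temperature factor}\label{ss:cold}

Define
\[
r_k=|D'(-\chi_k)|^{-1/2}>0\,,\qquad A(s)=\sum_{k\ge1}i^{k-1}r_k\,e^{-\chi_ks/2}\,.
\]

\begin{ppn}\label{p:cold}
The series $A(s)$ converges absolutely for $\Re s>0$. As $\Im s\to+\infty$, uniformly for $\Re s$ in compact subsets of $(0,\infty)$,
\begin{equation}\label{e:cold}
\sqrt{2\pi s}\,\cZ(s)=A(s)+o(1)\,.
\end{equation}
As $s\to+\infty$ along the real axis, $\sqrt{2\pi s}\,\cZ(s)=(r_1+o(1))e^{-\chi_1s/2}$.
\end{ppn}

\begin{proof}
We first bound $r_k$. Let $x\to-\chi_k$ in \eqref{e:D-vertical} with $y=1$, and use \eqref{e:decay}. This gives
\[
\log r_k\le C+\frac14\sum_{j\ne k}\log\big(1+(\chi_j-\chi_k)^{-2}\big)\,.
\]
Recall that $[x,x+1]$ contains $O(\sqrt{2+|x|})$ points. So the terms with $|\chi_j-\chi_k|\ge1$ contribute $O(k^{1/3})$. There are $O(k^{1/3})$ other terms, and each is $O(\log(k+1))$ by the gap bound in \eqref{e:regular}. Hence
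\begin{equation}\label{e:rk}
r_k\le\exp\big(Ck^{1/3}\log(k+1)\big)\,.
\end{equation}
Since $\chi_k\sim t_k$, the series $A(s)$ converges absolutely for $\Re s>0$.

Next consider $h(x)=|D(-x)|^{-1/2}$ on $I_k=(\chi_k,\chi_{k+1})$. It satisfies $(\log h)''=\frac12\sum_j(x-\chi_j)^{-2}$, so $h$ is convex. The function
\[
h(x)\sqrt{(x-\chi_k)(\chi_{k+1}-x)}
\]
is also log-convex. It extends smoothly to the closed interval, with endpoint values $r_k|I_k|^{1/2}$ and $r_{k+1}|I_k|^{1/2}$. Bounding it by these values gives
\begin{equation}\label{e:h}
h(x)\le\sqrt2\,(r_k+r_{k+1})\operatorname{dist}(x,\partial I_k)^{-1/2}\,,\qquad x\in I_k\,.
\end{equation}
In particular, $e^{-\sigma x/2}h(x)$ is integrable on $(\chi_1,\infty)$ for each $\sigma>0$.

Let $s>0$. By \eqref{e:decay}, we can deform the contour in \eqref{e:Z} to one that wraps around the cut along $\Im z=\pm1$. We then collapse it onto the cut. This is justified by dominated convergence, since $|e^{-L(-x+iy)/2}|\le h(x)$ by \eqref{e:D-vertical}. The same bound makes the vertical connecting segments vanish along a sequence $x\to\infty$ on which $e^{-sx/2}h(x)\to0$. The boundary values are $e^{-L(-x\pm i0)/2}=h(x)e^{\mp i\pi n(x)/2}$. We obtain a version of Smirnov's formula,
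\begin{equation}\label{e:smirnov}
\cZ(s)=\frac1{2\pi}\sum_{j\ge1}(-1)^{j-1}J_{2j-1}(s)\,,\qquad J_k(s)=\int_{I_k}e^{-sx/2}h(x)\,\de x\,.
\end{equation}
By analyticity it holds for all $\Re s>0$. As $s\to+\infty$ along the reals, the endpoint $\chi_1$ dominates. There $h(x)\sim r_1(x-\chi_1)^{-1/2}$, which gives the last assertion of the proposition.

Now let $s=\sigma+iy$ with $\sigma>0$. We claim that, with an absolute constant $C$,
\begin{equation}\label{e:Jk}
|J_k(s)|\le C|s|^{-1/2}(r_k+r_{k+1})e^{-\sigma\chi_k/2}\,.
\end{equation}
The points within distance $1/|s|$ of $\partial I_k$ contribute at most this much by \eqref{e:h}. On the remaining interval, if there is one, $h$ is convex and at most $C(r_k+r_{k+1})|s|^{1/2}$. Its total variation obeys the same bound, so one integration by parts proves \eqref{e:Jk}.

For fixed $k$, the function
\[
e^{-\sigma x/2}h(x)-r_ke^{-\sigma\chi_k/2}(x-\chi_k)^{-1/2}-r_{k+1}e^{-\sigma\chi_{k+1}/2}(\chi_{k+1}-x)^{-1/2}
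\]
is bounded and has bounded variation on $I_k$, locally uniformly in $\sigma$. Its integral against $e^{-iyx/2}$ is thus $O(1/y)$. For fixed $\ell>0$ and $y\to+\infty$, the Fresnel integral gives
\[
\int_0^\ell u^{-1/2}e^{\mp iyu/2}\,\de u=\sqrt{2\pi/y}\;e^{\mp i\pi/4}+O(1/y)\,.
\]
Since $\sqrt s=(1+o(1))\sqrt y\,e^{i\pi/4}$, we conclude that
\[
\sqrt{s/(2\pi)}\,J_k(s)=r_ke^{-\chi_ks/2}+i\,r_{k+1}e^{-\chi_{k+1}s/2}+o(1)\,.
\]
By \eqref{e:rk} and \eqref{e:Jk}, we may sum these asymptotics in \eqref{e:smirnov}. This proves \eqref{e:cold}.
\end{proof}

\subsection{The high-temperature factor}\label{ss:hot}

Let $H(w)=\frac12E(w^2)$ for $\Re w>\sqrt\kappa$, so that $H'=\xi$.

\begin{ppn}\label{p:hot}
As $|s|\to\infty$, uniformly in the half-plane $\Re s\ge\sigma_0$,
\[
\cZ(-s)=(1+o(1))\sqrt{\frac s{2\pi}}\,\exp\Big(-\frac{s^3}6-H(s)\Big)\,.
\]
\end{ppn}

\begin{proof}
By conjugation we may assume $s=\sigma+iy$ with $y\ge0$. Take $x_0=\sigma_0^2$ in \eqref{e:Z} and substitute $z=w^2$. Then
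\[
\cZ(-s)=\frac1{2\pi i}\int w\exp\Big(\frac{w^3}3-\frac{sw^2}2-H(w)\Big)\,\de w
\]
along the right branch of the hyperbola $\Re w^2=\sigma_0^2$. We move the contour to $w=s+\tau$, where
\[
\tau=u(t)+it\,,\qquad u(t)=\operatorname{sgn}(t)\min(|t|/2,1)\,,\qquad t\in\bbR\,.
\]
Both contours lie in $\Re w\ge\sigma_0-1$. A point $w=p+iv$ between them with $|v|$ large satisfies $\sigma-1\le p\le(\sigma_0^2+v^2)^{1/2}$. As $\sigma\ge11$, we have $\sigma/2\le11p/20$. Thus, for fixed $s$ and large $|v|$,
\[
\Re\Big(\frac{w^3}3-\frac{sw^2}2\Big)=\frac{p^3}3-pv^2-\frac\sigma2(p^2-v^2)+ypv\le-\frac{pv^2}{10}\,.
\]
Together with \eqref{e:E}, this justifies the deformation. Expanding the cubic around $w=s$ gives
\begin{equation}\label{e:saddle}
\cZ(-s)=\frac{s\,e^{-s^3/6-H(s)}}{2\pi i}\int e^{s\tau^2/2+\tau^3/3}\Big(1+\frac\tau s\Big)e^{H(s)-H(s+\tau)}\,\de\tau\,.
\end{equation}

On the new contour $|u|\le\min(|t|/2,1)$ and $ut=\min(t^2/2,|t|)$. Hence
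\begin{align*}
\Re\Big(\frac{s\tau^2}2+\frac{\tau^3}3\Big)&=\frac\sigma2(u^2-t^2)-yut+\frac{u^3}3-ut^2\\
&\le-\Big(\frac{3\sigma}8-\frac{13}{12}\Big)t^2-y\min(t^2/2,|t|)\le-t^2-\frac{|s|}8\min(t^2,|t|)\,.
\end{align*}
By \eqref{e:xi-bound}, we also have $|H(s)-H(s+\tau)|\le C|t|\log(2+|s|+|t|)$.

For $|t|\ge|s|^{-2/5}$ and large $|s|$, these bounds show that the integrand in \eqref{e:saddle} is at most $\exp(-|s|^{3/5}|t|/10)$ in modulus. This range contributes $O(\exp(-|s|^{1/5}/10))$.

For $|t|\le|s|^{-2/5}$, we have $\tau=(\frac12+i)t$. The integrand is $(1+o(1))e^{s\tau^2/2}$, and $|e^{s\tau^2/2}|\le e^{-3|s|t^2/8}$. The integral of $e^{s\tau^2/2}$ over the whole line $(\frac12+i)\bbR$ equals $i\sqrt{2\pi/s}$. So the integral in \eqref{e:saddle} is $(1+o(1))\,i\sqrt{2\pi/s}$, as required.
\end{proof}

\section{Identification of the Airy points}\label{s:proofs}

\subsection{The first point and the gaps}

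The goal of this subsection is to prove Theorem~\ref{t:explicit}. Fix $b\in\bbR$ and $\chi\in\cG$. The density $\varrho$ is entire by Proposition~\ref{p:abel}, and $G$ is entire by Lemma~\ref{l:product}.

\begin{proof}[Proof of Theorem~\ref{t:explicit}\ref{i:tail}]
Put $\ell(x)=-(x-b)^3/6-\chi_1x/2$. Apply Propositions~\ref{p:cold} and \ref{p:hot} on the real axis to the two factors in \eqref{e:product}. With \eqref{e:E}, this gives
\begin{equation}\label{e:G-real}
\log G(x)=\ell(x)+O(\log^2x)\qquad\text{as }x\to+\infty\,.
\end{equation}
Let $P(x)=2\int_x^\infty\varrho(r)\,\de r$ be the tail probability in the statement. For $x>0$,
\[
G(x)=2\int_x^\infty\frac{r\varrho(r)}{\sqrt{r^2-x^2}}\,\de r\ge P(x)\,,
\]
which gives the upper bound. Integrating the same formula,
\begin{align*}
\int_x^\infty G(s)\,\de s&=2\int_x^\infty r\varrho(r)\arccos(x/r)\,\de r\\
&\le\frac\pi2\Big(xP(x)+\int_x^\infty P(s)\,\de s\Big)\le\pi xP(x)+\frac\pi2\int_{2x}^\infty G(s)\,\de s\,.
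\end{align*}
By \eqref{e:G-real}, the interval $[x,x+x^{-2}]$ alone contributes at least $\exp(\ell(x)-C\log^2x)$ to the left side. The last integral is $\exp(-(\frac43+o(1))x^3)$, which is negligible in comparison. The lower bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:explicit}\ref{i:tones}]
Write $d_k=\chi_k-\chi_1$ and $c_k=i^{k-1}(r_k/r_1)e^{-bd_k}\ne0$. Then
\[
A(2b+w)=r_1e^{-\chi_1(2b+w)/2}B(w)\,,\qquad B(w)=1+\sum_{k\ge2}c_ke^{-d_kw/2}\,.
\]
Take an integer $\sigma\ge\sigma_0+2|b|+1$ so large that $\sum_{k\ge2}|c_k|e^{-d_k(\sigma-1)/2}\le\frac12$. On $\Re w\ge\sigma-1$, expanding the logarithm gives an absolutely convergent series
\[
\log B(w)=\sum_{\omega>0}\tilde\alpha(\omega)e^{-\omega w/2}\,.
\]
Here $\tilde\alpha$ is supported on the finite sums of $d_2,d_3,\dots$, which form a discrete set. The differentiated series converges absolutely on $\Re w=\sigma$. It remains to show that $\alpha=\tilde\alpha$.

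By \eqref{e:product}, $G(b+w)=\cZ(2b+w)\cZ(-w)/\cZ(b)^2$. In the strip $|\Re w-\sigma|\le1$ we have $|B|\ge\frac12$, so the additive error in \eqref{e:cold} is also a relative error. Propositions~\ref{p:cold} and \ref{p:hot} then give, uniformly in this strip as $\Im w\to+\infty$,
\[
G(b+w)=(1+o(1))\,\frac{r_1e^{-b\chi_1}}{2\pi\cZ(b)^2}\,B(w)\exp\Big(-\frac{w^3}6-\frac{\chi_1w}2-H(w)\Big)\,.
\]
In particular, $G(b+w)\ne0$ there for large $\Im w$. The factor $1+o(1)$ is analytic in the strip. By Cauchy's estimate, its logarithmic derivative tends to zero on the central line. Hence, for $w=\sigma+iy$ and $y\to+\infty$,
\[
\Lambda(w)=-\sum_{\omega'>0}\frac{\omega'}2\tilde\alpha(\omega')e^{-\omega'w/2}-\frac{\chi_1}2-\xi(w)+o(1)\,.
\]

Fix $\omega>0$, multiply by $e^{\omega w/2}$, and average over $y\in[2^n,2^{n+1}]$. By absolute convergence, the average of the series tends to $-\frac\omega2\tilde\alpha(\omega)$. The constant and the error term contribute $o(1)$. So does $\xi$, by \eqref{e:no-tones}. Thus $\alpha(\omega)=\tilde\alpha(\omega)$.
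\end{proof}

\subsection{Injectivity and measurability}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Suppose $\fP_{b,\chi}$ and $\fP_{b',\chi'}$ agree on a nonempty open interval. Their densities are entire, so the measures are equal. Comparing the coefficients of $x^2$ and then of $x$ in Theorem~\ref{t:explicit}\ref{i:tail} gives $b=b'$ and $\chi_1=\chi_1'$.

The two measures therefore have the same function $\Lambda$. Apply Theorem~\ref{t:explicit}\ref{i:tones} with $\sigma$ large enough for both. For all large real $w$ we get
\[
\sum_{k\ge2}c_ke^{-(\chi_k-\chi_1)w/2}=\sum_{k\ge2}c_k'e^{-(\chi_k'-\chi_1)w/2}\,.
\]
The exponents are strictly increasing and the coefficients are nonzero. Comparing leading terms as $w\to+\infty$, one at a time, gives $\chi_k=\chi_k'$ for all $k$. This proves (a).

The map $(b,\chi)\mapsto z_b$ is Borel, since $z_b<r$ exactly when $r>-\chi_1$ and $m(r)<b$. Thus $(b,\chi)\mapsto a^b\in\ell^2$ is Borel. The map $a\mapsto\fP_a$ is Borel by \cite[Lemma 2.6]{DH}. So $(b,\chi)\mapsto\fP_{b,\chi}$ is a Borel injection on $\bbR\times\cG$. By the Lusin--Souslin theorem, its image and its inverse are Borel. Extending the inverse by a constant proves (b).
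\end{proof}

\subsection{Deduction of the finite-size statement}

Let $\mu_N$ and $\mu_N^\sph$ be the quenched laws of $N^{1/3}R_{1,2}$, and put
\[
\sT_k=N^{-k/3}\la x^{\otimes k}\ra\,,\qquad\sT_k^\sph=N^{-k/3}\la x^{\otimes k}\ra^\sph\,.
\]
We use the following results from \cite{DH}.
\begin{enumerate}[label=(I\arabic*)]
\item\label{I1} For some $c>0$, the mean of $\exp(cN^{1/3}|R_{1,2}|)$ under $\bbE\la\cdot\ra$ and under $\bbE\la\cdot\ra^\sph$ is at most $2$ (Proposition 3.2).
\item\label{I2} The ratio $X_N$ of the normalized Ising and spherical partition functions tends to $1$ in probability. For each $k$, $\bbE\|X_N\sT_k-\sT_k^\sph\|^2\to0$ in the Euclidean norm (the $k$-th component of Lemma 3.5). Every subsequential limit of the law of $(\mu_N,\mu_N^\sph)$ is supported on the diagonal (proof of Theorem 1.9).
\item\label{I3} Given $W$, the spherical array $(N^{1/3}R_{i,j})_{i<j}$ has the law of $(\sum_ka_{N,k}g_k^{(i)}g_k^{(j)})_{i<j}$. Here the $g^{(i)}$ are independent Gaussian vectors conditioned on $\sum_ka_{N,k}(g_k^2-1)=0$ (Lemma 4.5 and its proof).
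\item\label{I4} Suppose $a_N\to a$ in $\ell^2$, with $a$ admissible. Then the first $K$ coordinates of $g^{(i)}$ converge in total variation to those under $\nu_a$. The $L^2$ norm of $\sum_{k>K}a_{N,k}g_k^{(i)}g_k^{(j)}$ vanishes as $N\to\infty$ and then $K\to\infty$ (proof of Lemma 4.7).
\end{enumerate}

\begin{lem}\label{l:YN}
Let $Y_N$ be as in Corollary~\ref{c:finite}. There is a Borel function $\phi$ such that $(\mu_N,Y_N)$ converges in law to $(\fP_{0,\chi},\phi(\chi))$. The same holds in the spherical model.
\end{lem}

\begin{proof}
We start with the spherical model. By Lemma~\ref{l:joint} and Skorokhod's theorem, we may assume that $\chi_{N,k}\to\chi_k$ for all $k$ and $a_N\to a^0$ in $\ell^2$, almost surely. By \ref{I3} and \ref{I4}, the quenched law of $(N^{1/3}R_{i,j})_{i<j\le n}$ converges weakly almost surely. Its limit is the law of $(\sum_ka_k^0g_k^{(i)}g_k^{(j)})_{i<j\le n}$ for independent $g^{(i)}\sim\nu_{a^0}$, which is a function of $\chi$. This settles the case $Y_N=\chi_{N,k}$.

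Let $\Pi$ be the monomial in Corollary~\ref{c:finite}. By \ref{I1} and H\"older's inequality, $\bbE\la\Pi^2\ra^\sph\le C$, and Fatou's lemma gives the same bound in the limit. Truncating $\Pi$ at height $R$ therefore changes its quenched mean by $O(1/R)$ in $L^1$, uniformly in $N$. It follows that $\la\Pi\ra^\sph$ converges in probability to the corresponding moment $\phi(\chi)$ of the limiting array.

We now pass to the Ising model. By \ref{I2}, the distance between $\mu_N$ and $\mu_N^\sph$ in a metric for weak convergence tends to zero in probability. It remains to show that $\la\Pi\ra-\la\Pi\ra^\sph\to0$ in probability.

Since $\|\sT_k\|^2=\la(N^{1/3}R_{1,2})^k\ra$, the norms of $\sT_k$ and $\sT_k^\sph$ are tight by \ref{I1}. Then \ref{I2} gives $\|\sT_k-\sT_k^\sph\|\to0$ in probability. The number $\la\Pi\ra$ is a full contraction of $n$ tensors of the form $\sT_k$, in which the $i$-th and $j$-th tensors share $n_{ij}$ indices. No tensor is contracted with itself. Such a contraction is multilinear and is bounded by the product of the norms. Indeed, we may merge the tensors two at a time along all their shared indices, applying Cauchy--Schwarz at each step. Replacing the tensors by their spherical versions one at a time completes the proof.
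\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:finite}]
Given $W$, the variables $q_{N,j}=N^{1/3}R_{2j-1,2j}$ are independent with the quenched overlap law. By Lemma~\ref{l:YN}, in either model $((q_{N,j})_{j\ge1},Y_N)$ converges in law to $(q,\phi(\chi))$. Here, given $\chi$, the sequence $q=(q_j)_{j\ge1}$ is i.i.d.\ with law $\fP_{0,\chi}$.

By the law of large numbers, $\fP_{0,\chi}$ is almost surely a Borel function of $q$. By Theorem~\ref{t:main}, so is $\chi$, and hence so is $\phi(\chi)$. Every real Borel function of $q$ is a limit in probability of bounded continuous functions of finitely many coordinates. We can thus choose $M$ and $F$ such that
\[
\bbP\big(|F(q_1,\dots,q_M)-\phi(\chi)|\ge\eps\big)\le\eps\,.
\]
This event is a closed condition on $(q,\phi(\chi))$, so the Portmanteau theorem gives the result.
\end{proof}

\end{document}
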